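\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{An elementary proof of the error bound for\\ distributed quantum state tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A state shared by several quantum processors can be reconstructed by measuring a projective 2-design on each of them. M\"attig-V\'asquez, Delgado and Pereira gave a non-asymptotic trace-norm error bound for the resulting projected least-squares estimator. We give a short, self-contained proof of their bound, with the same constants and the same dependence on the rank. The matrix Bernstein inequality is replaced by the observation that averaging over one measurement outcome commutes with multiplying by a matrix that depends on another. The spectral analysis of the projection is replaced by its first-order optimality condition. Neither Lieb's concavity theorem nor the Golden--Thompson inequality is needed, directly or through a cited result.
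\end{abstract}

\section{Introduction}

A distributed quantum computer joins small processors by links that are usually less reliable than the processors themselves. It is therefore desirable to characterize its state with measurements that do not use those links, and to know how many copies of the state this takes.

Projected least-squares (PLS) tomography is well suited to this task. It inverts Born's rule linearly and then returns the nearest density matrix. Estimators of this kind were analyzed by Xia and Koltchinskii \cite{XK} and by Gu\c{t}\u{a}, Kahn, Kueng and Tropp \cite{GKKT}, who treated global 2-designs and Pauli measurements. M\"attig-V\'asquez, Delgado and Pereira \cite{MDP} extended the latter analysis to $M$ nodes, each measuring its own 2-design. Their main theorem implies that $\mathcal{O}(2^Mr^2d\log(d)/\epsilon^2)$ copies determine a state of dimension $d$ and rank $r$ to trace-norm error $\epsilon$.

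The proof in \cite{MDP} imports two results. The first is the matrix Bernstein inequality \cite{Tropp}, which later analyses of PLS also use \cite{Zhao}. It rests on Lieb's concavity theorem. Other routes to bounds of this type use the Golden--Thompson inequality \cite{AW}, exchangeable pairs with a mean value trace inequality \cite{MJCFT}, or symmetrization with the matrix Khintchine inequality \cite{TroppElem}. The second import is a proposition of \cite{GKKT} that turns operator-norm error into trace-norm error. Its proof, like the recent account in \cite{CO}, goes through the eigenvalue-thresholding formula for the projection \cite{SGS}.

In this work, we prove the theorem without either import. We expand the exponential of the least-squares error into products of single-shot errors. In each product, the average over a given outcome can be moved next to the first and last factors that depend on it. Each of these two factors then costs one standard deviation, and what remains is a scalar series. For the projection, one derivative bounds the trace-norm error by the width of the spectrum of the least-squares error. Markov's inequality joins the two estimates. The entire argument is in Appendices~\ref{ap:LS} and~\ref{ap:conc}, and the references serve only for credit and comparison.

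The ingredients have precedents. Bounding noncommutative moments term by term with Cauchy--Schwarz estimates goes back to Haagerup and Thorbj{\o}rnsen \cite{HT} and Buchholz \cite{Buchholz}; see also \cite[Sec.~4]{BC}. Our estimate for products adapts their idea to indices that repeat any number of times. Boedihardjo \cite{Boedihardjo} compared moments of sums of positive matrices with scalar moments, using the Araki--Lieb--Thirring inequality. Bandeira et al.\ \cite{Fock} recently developed an approach to matrix concentration in which, as here, a random matrix is treated as a deterministic operator on a larger Hilbert space. First-order optimality is a standard tool in low-rank estimation \cite{KLT}, and the rank bound for the positive and negative parts of a difference of states appears in \cite{GKKT,CO}. Our contribution is the short proof assembled from these ideas.

\section{Tomographic Protocol}

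We recall the protocol of \cite{MDP}. There are $M$ nodes, of dimensions $d_j\geq2$. Node $j$ carries a projective 2-design, that is, rank-one projectors $P^j_1,\dots,P^j_{m_j}$ whose second moment equals that of a Haar-random pure state:
\begin{equation}
    \frac{1}{m_j}\sum_{\ell=1}^{m_j}P^j_\ell\otimes P^j_\ell=\frac{\I+\mathbb{F}}{d_j(d_j+1)}, \label{eq:design}
\end{equation}
where $\mathbb{F}$ swaps the two factors. Put $d=\prod_jd_j$ and $m=\prod_jm_j$. The node 2-design is the measurement with outcomes $k=(k_1,\dots,k_M)$, whose effects $\Pi_k$ and associated linear map $\mathcal{M}$ are
\begin{equation}
    \Pi_k=\frac{d}{m}\bigotimes_{j=1}^MP^j_{k_j},\qquad \mathcal{M}(A)_k=\Tr(\Pi_kA).
\end{equation}
We write $\norm{\cdot}_1$, $\norm{\cdot}_2$ and $\norm{\cdot}_\infty$ for the trace, Hilbert--Schmidt and operator norms. An unknown state $\rho$ is estimated in three steps.
\begin{enumerate}
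    \item Measure $N$ copies of $\rho$. This gives independent outcomes $k^1,\dots,k^N$, each with distribution $\mathcal{M}(\rho)$. Let $f_k$ be the fraction of them equal to $k$.

    \item Find the Hermitian matrix $\hat L$ that minimizes $\sum_k[f_k-\mathcal{M}(\hat L)_k]^2$. As shown in Appendix~\ref{ap:LS}, it is
    \begin{equation}
        \hat L=\frac1N\sum_{a=1}^NX_{k^a},\qquad X_k=\bigotimes_{j=1}^MQ^j_{k_j},\qquad Q^j_\ell=(d_j+1)P^j_\ell-\I. \label{eq:LS}
    \end{equation}

    \item Return the PLS estimator $\hat\rho=\argmin_\sigma\norm{\hat L-\sigma}_2$, where $\sigma$ ranges over density matrices.
\end{enumerate}

\section{Rigorous error bound}

The following is Theorem~1 of \cite{MDP}.

\begin{theorem}\label{theo:main}
Let $\hat\rho$ be the PLS estimator built from $N$ copies of an arbitrary state $\rho$. Put $r=\min\{\rank\rho,\rank\hat\rho\}$ and $\tilde d=\prod_{j=1}^M(d_j-1/2)$. Then, for every $\eta>0$,
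\begin{equation}
    \mathbb{P}\big[\norm{\rho-\hat\rho}_1\geq r\eta\big]\leq d\exp\left(-\frac{3}{128}\frac{\eta^2N}{2^M\tilde d}\right). \label{eq:main}
\end{equation}
In particular, for every $\epsilon>0$ and every fixed $r_0\geq1$,
\begin{equation}
    \mathbb{P}\big[\norm{\rho-\hat\rho}_1\geq\epsilon\ \text{ and }\ r\leq r_0\big]\leq d\exp\left(-\frac{3}{128}\frac{\epsilon^2N}{2^Mr_0^2\tilde d}\right). \label{eq:fixed}
\end{equation}
For $r_0=\rank\rho$, the condition $r\leq r_0$ always holds.
\end{theorem}

Appendix~\ref{ap:conc} contains the proof. In \cite{MDP}, Eq.~\eqref{eq:main} is written in terms of $\epsilon=r\eta$, so that $r$ appears on the right-hand side. Since $r$ depends on the data, we keep it inside the probability.\footnote{One cannot instead fix $\epsilon$ and bound $\mathbb{P}[\norm{\rho-\hat\rho}_1\geq\epsilon]$ using any value that $r$ happens to take. For $M=1$, all outcomes coincide with positive probability, and then $r=1$. That reading would make $\mathcal{O}(d\log d)$ copies sufficient for every state at constant accuracy, whereas $\Omega(d^2)$ are needed \cite{Haah}.} Setting the right-hand side of Eq.~\eqref{eq:main} equal to $\delta\in(0,1)$ gives the confidence region of \cite{MDP}, including its data-dependent rank.

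\begin{corollary}
With probability at least $1-\delta$,
\begin{equation}
    \norm{\rho-\hat\rho}_1^2\leq\frac{128}{3}\frac{2^Mr^2\tilde d}{N}\log\frac d\delta.
\end{equation}
\end{corollary}

The sample complexity follows in the same way from Eq.~\eqref{eq:fixed}.

\begin{corollary}
If $\rank\rho\leq r_0$, then $\norm{\rho-\hat\rho}_1<\epsilon$ with probability at least $1-\delta$ whenever
\begin{equation}
    N\geq\frac{128}{3}\frac{2^Mr_0^2\tilde d}{\epsilon^2}\log\frac d\delta.
\end{equation}
\end{corollary}

The division into nodes enters only through the number
\begin{equation}
    V=2^M\tilde d=\prod_{j=1}^M(2d_j-1),
\end{equation}
which bounds the variance of a single shot. It equals $2d-1$ for a global 2-design and $3^M$ when every node is a qubit.

\section{Conclusions}

We have derived the error bound for distributed PLS tomography from three elementary facts. The matrices $Q^j_\ell$ satisfy a quadratic equation, the average over one outcome commutes with functions of the others, and moving from $\hat\rho$ towards $\rho$ cannot decrease the distance to $\hat L$.

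The proof also repairs two steps of the original derivation. First, the second moment of $X_k$ is factorized over the nodes in \cite[Eq.~(42)]{MDP}, which is valid only for product states. Equation~\eqref{eq:variance} below holds for all states and gives the same upper bound. Second, the Bernstein inequality of \cite{Tropp} has prefactor $d$ for the largest eigenvalue, so applying it to the operator norm gives $2d$. Working with the width of the spectrum yields the stated prefactor $d$.

Appendix~\ref{ap:conc} uses the measurement only through Eq.~\eqref{eq:moments}. It therefore applies unchanged to any average of independent single-shot estimators that satisfy those conditions for some $V$.

\appendix

\section{Least-squares estimator}\label{ap:LS}

Here we verify Eq.~\eqref{eq:LS} and bound the single-shot errors. The computation is standard; compare the treatment of 2-designs and Pauli bases in \cite{GKKT}.

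Multiplying Eq.~\eqref{eq:design} by $A\otimes\I$ and tracing out the first factor gives
\begin{equation}
    \mathcal{F}_j(A):=\frac{d_j}{m_j}\sum_\ell\Tr(P^j_\ell A)P^j_\ell=\frac{A+\Tr(A)\I}{d_j+1}.
\end{equation}
This map is invertible, and it sends $Q^j_\ell$ to $P^j_\ell$ because $\Tr Q^j_\ell=1$. Hence $\mathcal{M}^\dagger\mathcal{M}=\frac dm\bigotimes_j\mathcal{F}_j$ is invertible and sends $X_k$ to $\Pi_k$. The normal equation $\mathcal{M}^\dagger\mathcal{M}(\hat L)=\sum_kf_k\Pi_k$ thus has the unique solution $\hat L=\sum_kf_kX_k$, which is Eq.~\eqref{eq:LS}. If $f$ is replaced by $\mathcal{M}(\rho)$, the solution is $\rho$. Therefore $\E[X_k]=\rho$ for a random outcome $k$.

The eigenvalues of $Q^j_\ell$ are $d_j$ and $-1$. Consequently $\norm{X_k}_\infty=d$ and $(Q^j_\ell)^2=(d_j-1)Q^j_\ell+d_j\I$. Expanding the tensor product over subsets $T$ of the nodes, and using $\Tr Q^j_\ell=1$ again, we find
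\begin{equation}
    X_k^2=\sum_Tc_T\,\Tr_T(X_k)\otimes\I_T,\qquad c_T=\prod_{j\in T}d_j\prod_{j\notin T}(d_j-1).
\end{equation}
Every reduced state is at most the identity, so
\begin{equation}
    \E[X_k^2]=\sum_Tc_T\,\Tr_T(\rho)\otimes\I_T\leq\sum_Tc_T\,\I=V\I. \label{eq:variance}
\end{equation}
Finally, $\E[(X_k-\rho)^2]=\E[X_k^2]-\rho^2$ and $\norm{X_k-\rho}_\infty\leq d+1\leq V$. The independent matrices $Y_a=(X_{k^a}-\rho)/V$ therefore satisfy
\begin{equation}
    \E[Y_a]=0,\qquad\norm{Y_a}_\infty\leq1,\qquad\E[Y_a^2]\leq\I/V. \label{eq:moments}
\end{equation}

\section{Concentration inequality}\label{ap:conc}

We bound the exponential moment of the least-squares error, then treat the projection, and finally combine the two. The trace form of the first proposition is known from \cite{AW,Tropp}; the point here is its direct proof.

\begin{proposition}\label{prop:exp}
Let $Y_1,\dots,Y_N$ be independent Hermitian random matrices satisfying Eq.~\eqref{eq:moments}, and let $S=\sum_aY_a$. For $0\leq\theta\leq3/4$,
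\begin{equation}
    \norm{\E\,e^{\pm\theta S}}_\infty\leq\exp\left(\frac{2N\theta^2}{3V}\right).
\end{equation}
\end{proposition}

\begin{proof}
Consider the Hilbert space of square-integrable $\mathbb{C}^d$-valued functions of $(Y_1,\dots,Y_N)$, with inner product $\E\langle g|h\rangle$. Each $Y_a$ acts on it by multiplication, as a self-adjoint operator of norm at most $1$. Let $\E_a$ average over $Y_a$ alone. By independence, $\E_a$ is an orthogonal projection that commutes with $\E_b$ and $Y_b$ for $b\neq a$. As statements about operators on this space, the mean and variance conditions give
\begin{equation}
    \E_aY_a\E_a=0,\qquad\norm{\E_aY_a}^2=\norm{Y_a\E_a}^2=\norm{\E_aY_a^2\E_a}\leq1/V. \label{eq:ends}
\end{equation}

Let $W=Y_{a_1}\cdots Y_{a_p}$ be a product in which the index $a$ occurs $n_a$ times. For unit vectors $u,w\in\mathbb{C}^d$, the number $\langle u|\E[W]|w\rangle$ is the matrix element of $W$ between the constant functions $u$ and $w$. These functions are fixed by every $\E_a$. So, for each index $a$ that occurs, we may insert $\E_a$ at both ends of $W$ and slide both copies inwards until they meet a factor $Y_a$. For example,
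\begin{equation*}
    Y_1Y_2Y_1Y_2Y_1\quad\text{becomes}\quad(\E_1Y_1)(\E_2Y_2)\,Y_1\,(Y_2\E_2)(Y_1\E_1).
\end{equation*}
By Eq.~\eqref{eq:ends}, the result vanishes if some index occurs exactly once. Otherwise, the first and last occurrences of each index have norm at most $V^{-1/2}$ each, and the remaining factors have norm at most $1$. Thus
\begin{equation}
    \norm{\E[W]}_\infty\leq\prod_{a=1}^N\mu_{n_a},\qquad\mu_0=1,\quad\mu_1=0,\quad\mu_n=1/V\ \ (n\geq2).
\end{equation}
The expansion of $S^p$ contains $p!/(n_1!\cdots n_N!)$ products with multiplicities $n_1,\dots,n_N$. Summing the exponential series,
\begin{equation}
    \norm{\E\,e^{\pm\theta S}}_\infty\leq\sum_{n_1,\dots,n_N\geq0}\ \prod_{a=1}^N\frac{\mu_{n_a}\theta^{n_a}}{n_a!}=\Bigg(1+\frac1V\sum_{n\geq2}\frac{\theta^n}{n!}\Bigg)^N.
\end{equation}
Since $n!\geq2\cdot3^{n-2}$, the last sum is at most $\theta^2/[2(1-\theta/3)]\leq2\theta^2/3$. The claim follows from $1+x\leq e^x$.
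\end{proof}

\begin{proposition}\label{prop:proj}
For every sequence of outcomes,
\begin{equation}
    \norm{\rho-\hat\rho}_1\leq2r\big[\lambda_{\max}(\hat L-\rho)-\lambda_{\min}(\hat L-\rho)\big].
\end{equation}
\end{proposition}

\begin{proof}
We may assume $\Delta=\hat\rho-\rho\neq0$. As $\Delta$ is traceless, $\Delta=s(\tau_+-\tau_-)$, where $s=\norm{\Delta}_1/2$ and $\tau_\pm$ are states with orthogonal supports. The quadratic form of $\Delta$ is nonnegative on $\ker\rho$ and nonpositive on $\ker\hat\rho$, so $\rank\tau_-\leq\rank\rho$ and $\rank\tau_+\leq\rank\hat\rho$. One of $\tau_\pm$ therefore has rank at most $r$, and hence purity at least $1/r$. This gives $\Tr\Delta^2\geq s^2/r$.

For $t\in[0,1]$ the matrix $\hat\rho-t\Delta$ is a state, so $\norm{\hat L-\hat\rho+t\Delta}_2^2$ is smallest at $t=0$. Its derivative there is nonnegative, that is, $\Tr[(\hat L-\hat\rho)\Delta]\geq0$. Adding $\Tr\Delta^2$ to both sides,
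\begin{equation}
    \frac{s^2}{r}\leq\Tr\Delta^2\leq\Tr[(\hat L-\rho)\Delta]\leq s\big[\lambda_{\max}(\hat L-\rho)-\lambda_{\min}(\hat L-\rho)\big].
\end{equation}
Multiply by $2r/s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
We may assume $\eta\leq2$, since otherwise the event in Eq.~\eqref{eq:main} is empty. Take the matrices $Y_a$ of Appendix~\ref{ap:LS}, so that $S=N(\hat L-\rho)/V$, and put $\theta=3\eta/16<3/4$.

If $\norm{\rho-\hat\rho}_1\geq r\eta$, Proposition~\ref{prop:proj} gives $\lambda_{\max}(S)-\lambda_{\min}(S)\geq N\eta/(2V)$. By the inequality of arithmetic and geometric means,
\begin{equation}
    \Tr\big(e^{\theta S}+e^{-\theta S}\big)\geq e^{\theta\lambda_{\max}(S)}+e^{-\theta\lambda_{\min}(S)}\geq2\exp\left(\frac{N\theta\eta}{4V}\right).
\end{equation}
The left-hand side is always positive, and by Proposition~\ref{prop:exp} its expectation is at most $2d\exp(2N\theta^2/(3V))$. Markov's inequality yields
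\begin{equation}
    \mathbb{P}\big[\norm{\rho-\hat\rho}_1\geq r\eta\big]\leq d\exp\left[\frac NV\left(\frac{2\theta^2}{3}-\frac{\theta\eta}{4}\right)\right]=d\exp\left(-\frac{3}{128}\frac{\eta^2N}{V}\right).
\end{equation}
This is Eq.~\eqref{eq:main}, because $V=2^M\tilde d$. Taking $\eta=\epsilon/r_0$ gives Eq.~\eqref{eq:fixed}.
\end{proof}

\end{document}
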